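# Worst-Case Coupling without Communication: Entanglement Helps above Distance 1/2 but Not below 1/7

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice and Bob hold distributions $\mathcal P$ and $\mathcal Q$ at total variation distance at most $\delta$. Without exchanging messages, they must output $a\sim\mathcal P$ and $b\sim\mathcal Q$, and they want $a=b$. With public randomness, the best guarantee that holds for all such pairs on all finite domains is $\Pr[a=b]\ge\frac{1-\delta}{1+\delta}$. Weighted MinHash and Gumbel sampling both attain it.

Does this limit survive if the parties also share quantum entanglement? We show that the answer depends on $\delta$. For every $\delta\le 1/7$, the classical guarantee is *exactly* optimal, whatever state is shared and whatever its dimension. For every $\delta\in(1/2,1)$, a protocol tuned to $\delta$ that uses a *single EPR pair* has a strictly better guarantee.

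Finally, we prove that for every $\delta$, no entangled guarantee exceeds $\frac{1-\delta^2}{1+2\delta}$, which is at most $4/3$ times the classical one. High-dimensional entanglement gains a factor of at least $1.038$ as $\delta\to1$. Whether entanglement helps for $1/7<\delta\le1/2$ remains open.

## 1 Introduction

We study the limits of *communication-free coupling*, also called correlated sampling. Alice is given a distribution $\mathcal P$ on $[n]=\{1,\dots,n\}$ and Bob is given a distribution $\mathcal Q$. Each must output an exact sample from their own distribution, and the two samples should collide as often as possible. No coupling has collision probability above $1-D_{\mathrm{TV}}(\mathcal P,\mathcal Q)$. For parties who share only random bits, the worst case is governed by the smaller quantity

$$J(\delta)=\frac{1-\delta}{1+\delta}.$$

**Fact 1** (Kleinberg and Tardos, 2002; Holenstein, 2009; Bavarian et al., 2020). *With public randomness and no communication, one can guarantee $\Pr[a=b]\ge J(\delta)$ for all pairs with $D_{\mathrm{TV}}(\mathcal P,\mathcal Q)\le\delta$. No larger value can be guaranteed for every $n$.*

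Daliri, Musco, and Suresh (2024) applied this problem to speculative decoding and gave a short proof of optimality at $\delta=1/d$. They take the $d+1$ uniform distributions on the $d$-element subsets of $[d+1]$, run the protocol on all of them with the same randomness, and count the pairs of outputs that must differ.

### 1.1 Motivation

That proof uses more than the absence of communication. It assumes that the outputs for all $d+1$ inputs exist at once, although only two inputs are ever given out. In other words, it proves a Bell inequality.

Some assumption of this kind is necessary. A hypothetical device that hands out optimally coupled samples transmits no information, because each party's output distribution depends only on that party's input. So the gap between $J(\delta)$ and $1-\delta$ depends on which correlations the parties can share.

Entanglement is the natural resource to test, and it does break the counting argument. On the instance with $d=2$, entangled parties collide with probability $3/8$, while $J(1/2)=1/3$ (see Section 1.3). This leaves two possibilities. Entanglement might improve the worst-case guarantee, or it might only defeat one small hard instance. We show that it improves the guarantee at large distances and cannot improve it at small ones.

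### 1.2 Our Contributions

Let $C_n^*(\delta)$ be the supremum of the collision probabilities that an entangled protocol on $[n]$ can guarantee for all pairs with $D_{\mathrm{TV}}(\mathcal P,\mathcal Q)\le\delta$. Let $C^*(\delta)=\inf_n C_n^*(\delta)$. The immediate bounds are $J(\delta)\le C^*(\delta)\le1-\delta$.

Our main result, proved in Section 3, determines $C^*$ on an interval.

**Theorem 2.** *Let $k,m$ be positive integers with $m>7k$. For every entangled protocol on $m+k$ items, there are distributions with $D_{\mathrm{TV}}(\mathcal P,\mathcal Q)=k/m$ on which $\Pr[a=b]\le J(k/m)$. Consequently,*

$$C^*(\delta)=\frac{1-\delta}{1+\delta}\qquad\text{for all }0\le\delta\le\tfrac17 .$$

The parties may use different measurements and any shared state. Setting $k=1$ shows that the optimality theorem of Daliri et al. holds against entanglement, on the same instance, for every $d\ge8$. That instance fails for $2\le d\le5$.

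In Section 4 we show that the classical guarantee can be beaten at every distance between $1/2$ and $1$.

**Theorem 3.** *For every $\delta\in(1/2,1)$ and every $n$, there is a protocol using public randomness and one EPR pair such that, whenever $D_{\mathrm{TV}}(\mathcal P,\mathcal Q)\le\delta$,*

$$\Pr[a=b]\ \ge\ \Big(1+\frac{(2\delta-1)^4}{1200}\Big)\,\frac{1-\delta}{1+\delta}.$$

The protocol's parameters depend on $\delta$, and we do not claim a Pareto improvement over Gumbel sampling. The gain is small, but it is independent of $n$. Our last result gives a larger gain near $\delta=1$ and limits the gain everywhere.

**Theorem 4.** *For every $\delta\in(0,1)$,*

$$\Big(\frac{8}{3\pi}\Big)^4(1-\delta)\ \le\ C^*(\delta)\ \le\ \frac{1-\delta^2}{1+2\delta}.$$

*In particular, $C^*(\delta)/J(\delta)\le4/3$, and $\liminf_{\delta\to1}C^*(\delta)/J(\delta)\ge2\,(8/(3\pi))^4>1.038$.*

We do not know whether $C^*(\delta)=J(\delta)$ for $1/7<\delta\le1/2$. It would be interesting to decide whether $1/2$ is a sharp threshold.

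### 1.3 Related Work

Classical protocols descend from MinHash (Broder, 1997). Gumbel sampling is compared with Weighted MinHash by Angel and Spinka (2019) and Daliri et al. (2024), and Moulton and Jiang (2018) prove that it is Pareto optimal among classical samplers. Our hard instances come from this literature. Angel and Spinka use the instance behind Theorem 2 to prove the classical bound for $k=1$ and for $m\ge3k^2+6k$. The independent random sets behind Theorem 4 are those of Bavarian et al. (2020). Both papers argue about deterministic assignments of outputs, so their proofs do not apply to entangled parties.

The closest quantum work concerns one-step *rendezvous* games. The instance of Daliri et al. is this game on the complete graph $K_{d+1}$, with distinct starting vertices. Mironowicz (2022) found quantum advantages and semidefinite upper bounds numerically for small graphs. Tucker et al. (2024) gave explicit strategies for cycles, including $K_3$, and for $K_4$. Other graphs are studied by Viola and Mironowicz (2023) and Wang (2026). These strategies are built for the neighborhoods of a given graph, whereas a coupling protocol must handle every pair of distributions. Protocol 1 shares with the $K_3$ strategy the idea of letting a qubit choose between the lowest and the highest available option.

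Protocol 2 uses the pretty good measurement (Hausladen and Wootters, 1994). The constant $8/(3\pi)$ arises in the same way in Montanaro (2007) and Bandeira, Kennedy, and Singer (2016). The "quantum correlated sampling" of Dinur, Steurer, and Vidick (2015) is a different task, in which the parties approximately prepare a bipartite state. We know of no earlier work that determines $C^*(\delta)$, or separates it from $J(\delta)$, at any $\delta\in(0,1)$.

## 2 Preliminaries

**Notation.** For vectors or operators $x_i$ and a set $S$, write $x_S=\sum_{i\in S}x_i$. Throughout, $\langle x,y\rangle$ denotes the *real part* of the inner product.

**Entangled Protocols.** The parties share public randomness and a state in $\mathcal H_A\otimes\mathcal H_B$, both independent of the inputs. Each party measures their own system in a way that depends on their input and on the randomness. The outcomes must satisfy $a\sim\mathcal P$ and $b\sim\mathcal Q$.

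Our impossibility proofs use only uniform distributions on sets $A,B\subseteq[n]$. For almost every value of the public randomness, the outputs lie in $A$ and $B$ with probability one. Fix such a value. By purification and Naimark's theorem, we may take the state to be pure and the measurements to be projective. A projection for an item outside the input set annihilates the state, so we can merge it into the projection for an item inside the set.

We obtain a *strategy*: a unit vector $\psi$ in a Hilbert space $\mathcal H$ and orthogonal projections $F_i^A,G_j^B$ such that every $F$ commutes with every $G$, and

$$\sum_{i\in A}F_i^A=\sum_{j\in B}G_j^B=I,\qquad \Pr[a=i,\ b=j\mid A,B]=\langle F_i^A\psi,G_j^B\psi\rangle .$$

We set $F_i^A=0$ for $i\notin A$, and likewise for $G$. An upper bound on the average collision probability of all strategies also holds for protocols, by averaging over the randomness.

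**Random Subsets.** We use two standard facts. The first follows by expanding the inner product.

**Fact 5.** *If $S$ is a uniformly random $s$-element subset of a set $X$ of size $N\ge2$, then*

$$\mathbb E\langle x_S,y_S\rangle=\frac{s(s-1)}{N(N-1)}\langle x_X,y_X\rangle+\frac{s(N-s)}{N(N-1)}\sum_{i\in X}\langle x_i,y_i\rangle .$$

**Fact 6.** *Let $(U,V)$ be a uniformly random pair of disjoint $k$-element subsets of a set of size $N>2k$. For all Hilbert-space-valued functions $f,g$,*

$$\mathbb E\langle f(U),g(V)\rangle\le\langle\mathbb Ef,\mathbb Eg\rangle+\frac{k}{N-k}\cdot\frac{\mathbb E\|f\|^2+\mathbb E\|g\|^2}{2}.$$

Indeed, the normalized adjacency matrix of the Kneser graph has eigenvalues $(-1)^t\binom{N-k-t}{k-t}/\binom{N-k}{k}$ for $0\le t\le k$, and $t=0$ corresponds only to constant functions (Lovász, 1979). The other eigenvalues have absolute value at most $k/(N-k)$.

## 3 Optimality of Classical Protocols at Small Distances

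In this section we prove Theorem 2. Let $n=m+k$ with $m>7k$. Draw uniformly random disjoint $k$-element sets $U,V\subseteq[n]$, and let $R$ be the remaining $r=m-k$ items. Alice and Bob receive the uniform distributions on

$$A=R\cup V=[n]\setminus U\qquad\text{and}\qquad B=R\cup U=[n]\setminus V .$$

These are always at distance $k/m$, and $J(k/m)=r/n$.

Fix a strategy and abbreviate $F_i=F_i^A$ and $G_j=G_j^B$. The operator $\Pi=\sum_{j\in R}F_jG_j$ is an orthogonal projection, and the average collision probability is $\omega=\mathbb E\|\Pi\psi\|^2$. We must show that $\omega\le r/n$.

### 3.1 Decomposing the Shared State

As a warm-up, consider MinHash on this instance. The randomness names a favorite item, each party outputs it when possible, and they collide exactly when it lies in $R$. The probability space thus splits into $n$ pieces, one for each favorite.

An entangled strategy need not have a favorite item. We instead split the *vector* as $\psi=\psi_1+\dots+\psi_n$. The pieces do not depend on the inputs and need not be orthogonal. The departure from MinHash is measured by the error vectors

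$$\alpha_i=F_i\psi_A-\psi_i\quad(i\in A),\qquad\beta_j=G_j\psi_B-\psi_j\quad(j\in B).$$

Note that $\alpha_i$ depends only on $A$, that $\beta_j$ depends only on $B$, and that $\alpha_A=\beta_B=0$. Define

$$\Delta=\mathbb E\sum_{i\in A}\|\alpha_i\|^2+\mathbb E\sum_{j\in B}\|\beta_j\|^2,\qquad q=\frac{kr}{m(m-1)},\qquad\varphi=\psi_R-\alpha_V-\beta_U .$$

The next identity has no term that is linear in the errors. This is what allows an exact bound.

**Lemma 7.** *For every decomposition of $\psi$,*

$$\mathbb E\big[\|\alpha_V\|^2+\|\beta_U\|^2\big]=q\Delta\qquad\text{and}\qquad\mathbb E\|\varphi\|^2=\frac rn+2\,\mathbb E\langle\alpha_V,\beta_U\rangle .$$

*Proof.* Given $A$, the set $V$ is a uniformly random $k$-element subset of $A$. Since $\alpha_A=0$, we have $\mathbb E[\alpha_V\mid A]=0$, and Fact 5 gives

$$\mathbb E\big[\|\alpha_V\|^2\mid A\big]=q\sum_{i\in A}\|\alpha_i\|^2,\qquad\mathbb E\big[\langle\psi_V,\alpha_V\rangle\mid A\big]=q\sum_{i\in A}\langle\psi_i,\alpha_i\rangle .$$

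The first equation and its analogue for Bob prove the first claim.

Next, use $\psi_R=\psi_A-\psi_V$ and $\sum_{i\in A}\|\psi_i+\alpha_i\|^2=\sum_{i\in A}\|F_i\psi_A\|^2=\|\psi_A\|^2$ to get

$$\mathbb E\big[\|\alpha_V\|^2-2\langle\psi_R,\alpha_V\rangle\mid A\big]=q\sum_{i\in A}\big(\|\psi_i+\alpha_i\|^2-\|\psi_i\|^2\big)=q\sum_{\substack{i,j\in A\\ i\ne j}}\langle\psi_i,\psi_j\rangle .$$

Let $\kappa=\sum_{i\ne j}\langle\psi_i,\psi_j\rangle=1-\sum_i\|\psi_i\|^2$, with sums over $[n]$. Two given items both lie in $A$ with probability $\frac{m(m-1)}{n(n-1)}$, so the last display has expectation $\frac{kr\kappa}{n(n-1)}$. The same holds for $\|\beta_U\|^2-2\langle\psi_R,\beta_U\rangle$. Finally, Fact 5 with $n-r=2k$ gives

$$\mathbb E\|\psi_R\|^2=\frac rn-\frac{2kr\kappa}{n(n-1)}.$$

When we expand $\mathbb E\|\varphi\|^2$, the three terms involving $\kappa$ cancel. ∎

We now choose the decomposition so that Alice's and Bob's errors cancel on average.

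**Lemma 8.** *There is a decomposition of $\psi$ such that $\mathbb E[\alpha_j\mid j\in A]+\mathbb E[\beta_j\mid j\in B]=0$ for every $j\in[n]$.*

*Proof.* Define linear maps on the Hilbert space $\mathcal H^n$ by

$$(T\xi)_j=\mathbb E[F_j\xi_A\mid j\in A],\qquad(T'\xi)_j=\mathbb E[G_j\xi_B\mid j\in B].$$

Since $\Pr[j\in A]=m/n$, we have $\sum_j(T\xi)_j=\frac nm\mathbb E\,\xi_A=\sum_j\xi_j$. If this sum is zero, then Jensen's inequality and Fact 5 give

$$\sum_j\|(T\xi)_j\|^2\le\frac nm\,\mathbb E\sum_{j\in A}\|F_j\xi_A\|^2=\frac nm\,\mathbb E\|\xi_A\|^2=\frac{k}{n-1}\sum_j\|\xi_j\|^2 .$$

The same statements hold for $T'$. As $k<n-1$, the map $(T+T')/2$ is a strict contraction of the closed affine set $\{\xi:\sum_j\xi_j=\psi\}$. It therefore has a fixed point $(\psi_1,\dots,\psi_n)$. The fixed-point equation is exactly the claimed condition. ∎

### 3.2 Main Analysis

*Proof of Theorem 2.* Use the decomposition from Lemma 8. By definition, $F_V\psi_A=\psi_V+\alpha_V$ and $G_U\psi_B=\psi_U+\beta_U$. Hence

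$$\varphi=\psi-F_V\psi_A-G_U\psi_B=(I-F_V)\psi_A-\beta_U=(I-G_U)\psi_B-\alpha_V. \tag{1}$$

Since $\Pi F_V=\Pi G_U=0$, the first expression gives $\Pi\varphi=\Pi\psi$. Thus $\omega=\mathbb E\|\varphi\|^2-\mathbb E\|(I-\Pi)\varphi\|^2$, and Lemma 7 yields

$$\frac rn-\omega=\mathbb E\|(I-\Pi)\varphi\|^2-2\,\mathbb E\langle\alpha_V,\beta_U\rangle . \tag{2}$$

We bound the first term from below using the operator identity

$$2(I-\Pi)=\sum_{j\in R}(F_j-G_j)^2+F_V+G_U .$$

For $j\in R$, the last two expressions in (1) give

$$F_j\varphi=\psi_j+\alpha_j-F_j\beta_U,\qquad G_j\varphi=\psi_j+\beta_j-G_j\alpha_V .$$

Let $Z=\sum_{j\in R}\|\alpha_j-\beta_j\|^2$. Drop the positive operators $F_V,G_U$ and apply $\|x+y\|^2\ge\frac12\|x\|^2-\|y\|^2$:

$$\begin{aligned}
2\|(I-\Pi)\varphi\|^2&\ge\sum_{j\in R}\big\|(\alpha_j-\beta_j)+(G_j\alpha_V-F_j\beta_U)\big\|^2\\
&\ge\frac Z2-\sum_{j\in R}\|G_j\alpha_V-F_j\beta_U\|^2\\
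&\ge\frac Z2-\|\alpha_V\|^2-\|\beta_U\|^2+2\langle\alpha_V,\Pi\beta_U\rangle .
\end{aligned}$$

Substitute this into (2). Since $\|2I-\Pi\|\le2$, we have $2\langle\alpha_V,(2I-\Pi)\beta_U\rangle\le2\|\alpha_V\|^2+2\|\beta_U\|^2$. With Lemma 7, we obtain

$$2\Big(\frac rn-\omega\Big)\ge\frac{\mathbb EZ}{2}-3\,\mathbb E\big[\|\alpha_V\|^2+\|\beta_U\|^2\big]=\frac{\mathbb EZ}{2}-3q\Delta. \tag{3}$$

It remains to bound $\mathbb EZ$. Fix $j$ and condition on $j\in R$. Then $(U,V)$ is a uniformly random disjoint pair of $k$-element subsets of $[n]\setminus\{j\}$. The law of $U$ is the same as its law given $j\in A$, and the law of $V$ is the same as its law given $j\in B$. By Lemma 8, the conditional means of $\alpha_j$ and $\beta_j$ are opposite, so their inner product is at most zero. Fact 6 with $N=n-1$ now gives

$$\mathbb E\big[\|\alpha_j-\beta_j\|^2\mid j\in R\big]\ge\Big(1-\frac{k}{m-1}\Big)\Big(\mathbb E\big[\|\alpha_j\|^2\mid j\in A\big]+\mathbb E\big[\|\beta_j\|^2\mid j\in B\big]\Big).$$

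Multiply by $\Pr[j\in R]=r/n$ and sum over $j$:

$$\mathbb EZ\ge\Big(1-\frac{k}{m-1}\Big)\frac rm\,\Delta=\frac{m-1-k}{k}\,q\Delta .$$

Combining this with (3), we conclude that

$$2\Big(\frac rn-\omega\Big)\ge\frac{m-1-7k}{2k}\,q\Delta\ge0 .$$

So every protocol has average collision probability at most $J(k/m)$, and some pair of inputs does no better than the average.

For $0<\delta\le1/7$, take rationals $k/m<\delta$ tending to $\delta$. This gives $C^*(\delta)\le J(\delta)$, and Fact 1 gives equality. The case $\delta=0$ is immediate. ∎

**Remark.** The analysis of this instance needs some lower bound on $m/k$. Take $k=1$, $m=d$, $n=d+1$, and $c=1/(\sqrt n+1)$, so that $(1-c)^2=nc^2$. For each $j$, the vectors

$$v_i^j=e_i-c\,e_j-\frac{1-c}{n}\mathbf 1\qquad(i\ne j)$$

form an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^n$. Moreover, $\langle v_i^j,v_i^{j'}\rangle=1-c^2$ for distinct $i,j,j'$. Let a party who is missing item $j$ measure their half of a maximally entangled state in the $j$th basis. The outputs are uniform, and they collide with probability $\frac{d-1}{d}(1-c^2)^2$.

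For $d=2,3,4,5$, this equals $3/8$, $128/243$, $0.613\ldots$, and $0.671\ldots$, against the classical values $1/3$, $1/2$, $3/5$, and $2/3$. The first two correspond to the rendezvous values of Mironowicz (2022).

## 4 Better Coupling via Entanglement

Both of our protocols start from the darts used in Weighted MinHash. If $\mathcal P$ has probabilities $p_1,\dots,p_n$, its *region* is $S_{\mathcal P}=\bigcup_j[j-1,\,j-1+p_j)$. A dart in $[j-1,j)$ represents item $j$, so a uniform dart in $S_{\mathcal P}$ is a sample from $\mathcal P$. Each region has length $1$. If $D_{\mathrm{TV}}(\mathcal P,\mathcal Q)=x$, then the intersection of the two regions has length $1-x$ and their union has length $1+x$.

### 4.1 A Single EPR Pair

Weighted MinHash takes the first dart in the region. We instead collect up to three candidates and let a measurement choose among them.

> **Protocol 1: EPR Coupling** (parameters $t>0$ and $\theta$)
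>
> Share the state $(|00\rangle+|11\rangle)/\sqrt2$. For every round $1,2,\dots$ and color $c\in\{1,2,3\}$, publicly draw an independent ordered list of $\mathrm{Poisson}(tn)$ uniform darts in $[0,n)$.
>
> **Protocol for each party:**
>
> 1. Call a color *live* in a round if one of its darts lands in your region. The first such dart is that color's *candidate*.
> 2. Find the first round in which your set $K$ of live colors is nonempty.
> 3. Set $\theta_K=\theta$ if $K=\{1,2\}$, $\theta_K=-\theta$ if $K=\{2,3\}$, and $\theta_K=0$ otherwise. Measure your qubit in the standard basis rotated by the angle $\theta_K$.
> 4. On outcome $0$, choose color $\min K$. On outcome $1$, choose color $\max K$. Return the item represented by that color's candidate.

For a pair at distance $x$, define

$$\lambda=1-e^{-t},\qquad\mu=e^{-t}-e^{-(1+x)t},\qquad\nu=e^{-(1+x)t}.$$

These are the probabilities that a given color in a given round is live for Alice, live for Alice but not Bob, and live for neither party. They are unchanged if we exchange Alice and Bob.

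**Claim 9.** *Protocol 1 produces $a\sim\mathcal P$ and $b\sim\mathcal Q$. If $D_{\mathrm{TV}}(\mathcal P,\mathcal Q)=x$, the parties choose the same dart with probability*

$$w(x)=J(x)\Big(1+\frac{\mu^2\sin^22\theta-2\lambda\mu\sin^2\theta}{1+\nu+\nu^2}\Big).$$

*For fixed $t$ and $\theta$, the function $w$ is nonincreasing on $[0,1]$.*

*Proof.* Alice's measurement outcome is a fair bit for every value of the public randomness. Given the list lengths and which darts land in her region, those darts are uniform in the region. Her chosen dart is therefore uniform in $S_{\mathcal P}$. The same argument applies to Bob.

Call a color *matched* in a round if both parties have the same candidate for it. This happens when its first dart in the union of the regions exists and lies in the intersection, which has probability $\gamma=J(x)(1-\nu)$.

Let $P_K$ be the projection onto $(\cos\theta_K,\sin\theta_K)$. The measurement operator for choosing color $c$ is

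$$M_c^K=\mathbf 1[c=\min K]\,P_K+\mathbf 1[c=\max K]\,(I-P_K).$$

The parties choose the same dart exactly when they stop in the same round and both choose the same matched color. Both skip a given round with probability $\nu^3$. Writing $K,K'$ for their live sets in a single round, we get

$$w(x)=\frac{\gamma}{1-\nu^3}\sum_{c=1}^3\mathbb E\Big[\tfrac12\operatorname{tr}\big(M_c^KM_c^{K'}\big)\ \Big|\ c\text{ matched}\Big]. \tag{4}$$

Under this conditioning, $c\in K\cap K'$, and the other two colors keep their original independent laws.

First take $\theta=0$. The two outcomes are then equal, so the parties scan the colors in the same order. They succeed exactly when the first color that is live for either of them is matched. Hence $w(x)=\gamma(1+\nu+\nu^2)/(1-\nu^3)=J(x)$.

For general $\theta$, let $\sigma_c(K)=\mathbf 1[c=\min K]-\mathbf 1[c=\max K]$. Since $\operatorname{tr}(P_KP_{K'})=\cos^2(\theta_K-\theta_{K'})$, the quantity inside the expectation in (4) differs from its value at $\theta=0$ by

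$$-\tfrac12\,\sigma_c(K)\,\sigma_c(K')\sin^2(\theta_K-\theta_{K'}).$$

We compute the expected change for each color.

**Case $c=2$.** The change is nonzero only if one set is $\{1,2\}$ and the other is $\{2,3\}$. This has probability $2\mu^2$. The signs $\sigma_2$ are opposite and the angles differ by $2\theta$, so the contribution is $\mu^2\sin^22\theta$.

**Case $c=1$.** The change is nonzero only if one set is $\{1,2\}$ and the other contains $3$. That is, color $2$ is live for one party, and color $3$ is live only for the other. This has probability $2\lambda\mu$. Both signs are positive and the angles differ by $\theta$, so the contribution is $-\lambda\mu\sin^2\theta$.

**Case $c=3$.** By symmetry, the contribution is again $-\lambda\mu\sin^2\theta$.

Since $\gamma/(1-\nu^3)=J(x)/(1+\nu+\nu^2)$, the formula follows.

For monotonicity, note that $\gamma=(1-x)\frac{1-e^{-(1+x)t}}{1+x}$ and $1/(1-\nu^3)$ are nonnegative and nonincreasing in $x$. Now fix $c$ and view $M_c^K$ as a matrix-valued function of the two $\lambda$-biased bits that record which other colors are live. For each of these colors, Alice's and Bob's bits have correlation

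$$\rho=\frac{e^{-xt}-e^{-t}}{1-e^{-t}}\in[0,1],$$

which decreases with $x$. In the orthonormal $\lambda$-biased Fourier basis, the expectation in (4) equals $\frac12\sum_S\rho^{|S|}\|\widehat M_c(S)\|_F^2$. The coefficients do not depend on $x$, so this is also nonnegative and nonincreasing. ∎

*Proof of Theorem 3.* By Claim 9, $\Pr[a=b]\ge w(\delta)$ whenever the distance is at most $\delta$. Set $x=\delta$ and $\varepsilon=2\delta-1>0$, and consider

$$h(t)=2\mu-\lambda=3e^{-t}-2e^{-(1+\delta)t}-1 .$$

We have $h(0)=0$, $h'(0)=\varepsilon$, and $h''(t)\ge3e^{-t}-8e^{-t}\ge-5$ for $t\ge0$. Choosing $t=\varepsilon/5$ gives $h\ge\varepsilon^2/10$.

Now choose $\theta$ with $\sin^2\theta=h/(4\mu)$, which lies in $(0,1/2)$. Then

$$\mu^2\sin^22\theta-2\lambda\mu\sin^2\theta=2\mu\sin^2\theta\,\big(h-2\mu\sin^2\theta\big)=\frac{h^2}{4}\ge\frac{\varepsilon^4}{400}.$$

Since $1+\nu+\nu^2\le3$, we conclude that $w(\delta)\ge(1+\varepsilon^4/1200)\,J(\delta)$. ∎

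### 4.2 High-Dimensional Entanglement

When the regions barely overlap, we get a larger gain by choosing among many darts at once.

> **Protocol 2: Random Basis Coupling** (parameter $D$)
>
> Share the state $D^{-1/2}\sum_{i=1}^De_i\otimes e_i$. Publicly draw an infinite sequence of independent uniform darts in $[0,n)$, and attach to each an independent standard Gaussian vector in $\mathbb R^D$.
>
> **Protocol for each party:**
>
> 1. List the first $D$ darts in your region. Let $X$ be the matrix whose columns are their vectors.
> 2. Measure in the basis formed by the columns of the orthogonal matrix $O=X(X^\top X)^{-1/2}$.
> 3. On outcome $i$, return the item represented by your $i$th dart.

The analysis uses a standard consequence of the quarter-circle law (Marchenko and Pastur, 1967).

**Fact 10.** *If $X$ is a $D\times D$ matrix of independent standard Gaussians, then $c_D=D^{-3/2}\,\mathbb E\operatorname{tr}\big[(X^\top X)^{1/2}\big]$ tends to $8/(3\pi)$ as $D\to\infty$.*

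**Claim 11.** *Protocol 2 produces $a\sim\mathcal P$ and $b\sim\mathcal Q$, and*

$$\Pr[a=b]\ge c_D^4\Big(1-D_{\mathrm{TV}}(\mathcal P,\mathcal Q)-\frac1{2\sqrt D}\Big).$$

*Proof.* Each party's outcome is uniform on $[D]$ for almost every value of the public randomness, and each listed dart is uniform in that party's region. This gives the marginals.

Condition on the dart positions and consider a dart that appears in both lists. Let $g$ be its Gaussian vector, and let $o,o'$ be the corresponding basis vectors of Alice and Bob. Both choose this dart with probability $\mathbb E[\langle o,o'\rangle^2]/D$.

Let $\mathcal G$ be the collection of vectors attached to darts in both lists. Permuting the columns of $X$ permutes those of $O$ in the same way, so $o$ and $o'$ are independent and identically distributed given $\mathcal G$. The same symmetry gives $\mathbb E\langle o,g\rangle=\mathbb E\operatorname{tr}(O^\top X)/D=c_D\sqrt D$. As $g$ is determined by $\mathcal G$, Cauchy–Schwarz yields

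$$\mathbb E\langle o,o'\rangle=\mathbb E\big\|\mathbb E[o\mid\mathcal G]\big\|^2\ge\frac{(\mathbb E\langle o,g\rangle)^2}{\mathbb E\|g\|^2}=c_D^2 .$$

By Jensen's inequality, every dart in both lists contributes at least $c_D^4/D$ to the collision probability.

Let $x=D_{\mathrm{TV}}(\mathcal P,\mathcal Q)$, and let $Y,Y'$ count the darts in the two lists that lie in $S_{\mathcal P}\cap S_{\mathcal Q}$. Each is $\mathrm{Binomial}(D,1-x)$, with standard deviation at most $\sqrt D/2$. Both count initial segments of the same sequence of darts, so exactly $\min(Y,Y')$ darts appear in both lists. Finally,

$$\mathbb E\min(Y,Y')=D(1-x)-\tfrac12\mathbb E|Y-Y'|\ge D(1-x)-\tfrac12\sqrt D .\qquad∎$$

## 5 Limits of Entanglement at Every Distance

We finish with an upper bound that needs no restriction on $\delta$.

**Claim 12.** *Let $\delta\in(0,1)$, and let $A,B\subseteq[n]$ be independent sets that each contain every item independently with probability $s=1-\delta$. A party with an empty set outputs nothing, and this counts as a failure. Then every strategy has average collision probability*

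$$\omega\le\frac{1-\delta^2}{1+2\delta}.$$

*Proof.* Let $\chi_j(A)=\mathbf 1[j\in A]-s$, and define

$$x_i=\mathbb E[F_i^A\psi],\qquad x_{ij}=\mathbb E[\chi_j(A)F_i^A\psi].$$

Define $y_i$ and $y_{ij}$ in the same way for Bob. By independence, $\omega=\sum_i\langle x_i,y_i\rangle$. A collision implies $a\in B$ and $b\in A$, so

$$\omega\le\Pr[a\in B,\ b\in A]=\sum_{i,j}\langle sx_i+x_{ij},\ sy_j+y_{ji}\rangle .$$

Because $\sum_iF_i^A=\mathbf 1[A\ne\emptyset]\,I$, we have $\sum_ix_i=(1-\delta^n)\psi$ and $\sum_ix_{ij}=s\delta^n\psi$ for each $j$. The same holds for $y$. So the terms other than $\langle x_{ij},y_{ji}\rangle$ sum to $s^2(1-\delta^{2n})\le s^2$. Also, $x_{ii}=\delta x_i$ and $y_{ii}=\delta y_i$. Therefore

$$\omega\le s^2+\delta^2\omega+\sum_{i\ne j}\langle x_{ij},y_{ji}\rangle . \tag{5}$$

For fixed $i$, the functions $\mathbf 1[i\in A]/\sqrt s$ and $\mathbf 1[i\in A]\chi_j(A)/(s\sqrt\delta)$, for $j\ne i$, are orthonormal. Apply Bessel's inequality to $A\mapsto F_i^A\psi$ and sum over $i$:

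$$\frac1s\sum_i\|x_i\|^2+\frac1{s^2\delta}\sum_{i\ne j}\|x_{ij}\|^2\le\sum_i\mathbb E\|F_i^A\psi\|^2\le1 .$$

The same inequality holds for $y$. Using $2\langle u,v\rangle\le\|u\|^2+\|v\|^2$ twice, we get

$$\sum_{i\ne j}\langle x_{ij},y_{ji}\rangle\le s^2\delta-\frac{s\delta}{2}\sum_i\big(\|x_i\|^2+\|y_i\|^2\big)\le s^2\delta-s\delta\,\omega .$$

Substituting into (5) gives $s(1+2\delta)\,\omega\le s^2(1+\delta)$, which is the claim. ∎

*Proof of Theorem 4.* The lower bound follows from Claim 11 and Fact 10 by letting $D\to\infty$.

For the upper bound, we follow the reduction of Bavarian et al. (2020). Fix $0<\delta'<\delta$ and draw $A,B$ as in Claim 12 with parameter $\delta'$. With probability $1-o(1)$ as $n\to\infty$, both sets are nonempty. Their uniform distributions are then at distance $1-|A\cap B|/\max(|A|,|B|)$, which tends to $\delta'$ in probability. Hence

$$(1-o(1))\,C_n^*(\delta)\le\frac{1-\delta'^2}{1+2\delta'}.$$

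Let $n\to\infty$ and then $\delta'\to\delta$. Dividing the two bounds by $J(\delta)$ gives

$$\Big(\frac8{3\pi}\Big)^4(1+\delta)\le\frac{C^*(\delta)}{J(\delta)}\le1+\frac{\delta^2}{1+2\delta}\le\frac43 .\qquad∎$$
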